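\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Network Inference from Nearly Linearly Many Groups:\\ Hub Models with Perturbed Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hub Model of Zhao and Weko, every observed group is convened by an unidentified member according to a symmetric weighted network on $n$ nodes. The model is identifiable, but the identifying formula relies on groups of size one and two, which are exponentially rare when typical groups are large. We consider an arbitrary graph whose nonzero tie strengths are independent, are bounded away from one, and have densities at most $1/\sigma$. The hub probabilities are of order $1/n$. We give a polynomial-time estimator that, with high probability, reports no false edge and reaches any fixed entrywise accuracy from $n^{1+o(1)}\sigma^{-O(1)}$ groups. There is no restriction on degrees, cliques or shared neighborhoods. For fixed $\sigma$, hiding the hubs therefore costs only a factor $n^{o(1)}$ in sample size. A power of $1/\sigma$ is unavoidable: detecting a single edge can require order $n\min(n,1/\sigma)^2$ groups, and order $n^3$ groups when the strengths are not perturbed.
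\end{abstract}

{\bf Keywords:} Social network analysis, grouped data, Bernoulli mixture, smoothed analysis, sample complexity.

\section{INTRODUCTION}

A weighted network on the nodes $V=\{1,\dots,n\}$ is described by a symmetric matrix $A$, whose entry $A_{ij}\in[0,1]$ is the strength of the tie between $i$ and $j$. Researchers who study legislators or animals often cannot see these ties. They see who appeared together, and they must work back from the groups to the network.

Zhao and Weko \cite{ZW} made this a statistical problem by introducing the \emph{Hub Model}. A node $k$, the hub, is selected with probability $\rho_k$, and every other node $j$ joins it independently with probability $A_{kj}$. The group is recorded, but the identity of its hub is not. They proved that symmetry of $A$ makes the parameters identifiable, and they fitted the model by an EM algorithm. Their simulations used heavy-tailed degrees and independent random tie strengths. Accuracy was high at small sample sizes, although the model has order $n^2$ parameters.

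Identifiability does not say how many groups are needed, or whether the network can be computed from them. If the hubs were recorded and $\rho$ were uniform, $T$ groups would supply about $2T/n$ Bernoulli trials for each tie. The error would be of order $\sqrt{n/T}$, and roughly $n$ groups would suffice. Without the hubs we face a mixture of $n$ product distributions in $n$ dimensions, whose components may overlap heavily.

We show that the benchmark is nearly attainable in polynomial time on \emph{every} graph, provided that the strengths of its edges vary independently. Suppose that each strength has density at most $1/\sigma$ and is bounded away from one, and that every $\rho_k$ is of order $1/n$. With high probability, our estimator has entrywise error at most
\[
n^{o(1)}\Big(\frac{\log (nT)}{\sigma}\Big)^{O(1)}\sqrt{\frac nT},
\]
and once this bound is at most one, it returns exactly zero for every absent tie (Theorem \ref{T:main}). The strengths may, for example, be chosen adversarially and then moved by independent uniform noise of width $\sigma$.

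Some condition on the strengths is needed. We exhibit two networks, differing in the presence of one strong tie, that cannot be distinguished with fewer than order $n^3$ groups. With perturbations of width $\sigma\ge 1/n$, order $n/\sigma^2$ groups can still be required (Theorem \ref{T:lower}).

The closest statistical result that we know is due to Zhao, Bickel and Weko \cite{ZBW}. They prove consistency of a profile likelihood estimator, defined by maximizing over all assignments of hubs to groups. Their conditions require the number of possible hubs to be much smaller than $n$ and each hub to have its own set of preferential followers. Weko and Zhao \cite{WZ} reduce the number of hubs by penalization. Here every node is a hub.

Our assumption is the bounded-density form \cite{BV} of smoothed analysis \cite{ST}. Bhaskara et al.\ \cite{BCMV} learn smoothed mixtures by tensor decomposition from polynomially many samples; see also Anari et al.\ \cite{Anari}. Those results perturb every coordinate of every component, which here would turn the graph into a complete graph. Anandkumar et al.\ \cite{AHJK} allow generic values on a sparse support in topic models, under combinatorial conditions on the support. We leave the zeros in place, put no condition on their pattern, and obtain a nearly linear sample size.

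Section 2 fixes notation and reviews the available estimators. Section 3 proves the lower bound, states the main theorem and derives estimating equations. Section 4 constructs the estimator and proves the main theorem. We end by discussing sparsity and the worst case.

\section{GROUPED DATA}

\subsection{Data Structure}

We observe $T$ independent groups on $n\ge3$ nodes. A group $G$ is treated both as a subset of $V$ and as a vector in $\{0,1\}^n$. We write $\hat\E$ and $\hat\PP$ for averages and frequencies over the observed groups.

The latent graph is $\Gamma$. Node $k$ has neighborhood $N(k)$, degree $d_k=|N(k)|$ and closed neighborhood $N[k]=N(k)\cup\{k\}$. We set $A_{kk}=1$ and write $x_k$ for row $k$ of $A$.

For $S\subseteq V$ and a vector $z$, let $z^S=\prod_{v\in S}z_v$. A \emph{form of degree $u$ in $B$} is a linear combination $h$ of monomials $z^S$ with $S\subseteq B$ and $|S|=u$. The sum of the absolute values of its coefficients is $\|h\|_1$. Since members join independently given the hub, every multilinear polynomial $h$ satisfies
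\begin{equation}\label{E:mix}
\E\,h(G)=\sum_k\rho_k\,h(x_k).
\end{equation}
Expectations over groups are always conditional on $A$ and $\rho$.

\subsection{Existing Methods}

Association indices \cite{CS} summarize how often two nodes appear together. They do not estimate $A_{ij}$, because a common neighbor can bring together two nodes that have no tie.

The identifiability proof in \cite{ZW} avoids common neighbors through the identity
\begin{equation}\label{E:ratio}
A_{ij}=\frac{\PP(G=\{i,j\})}{\PP(G=\{i\})+\PP(G=\{j\})+\PP(G=\{i,j\})}.
\end{equation}
It holds because only $i$ or $j$ can convene these groups, and each includes the other with the same probability. Zhao and Weko point out that the resulting estimator is inefficient. If all degrees equal $d$ and all strengths are at least $a$, a group has at most two members with probability at most $(d+1)(1-a)^{d-1}$.

The EM algorithm uses all the groups, but we know of no global guarantee for it in this model. The general algorithm of Feldman et al.\ \cite{FOS} for mixtures of product distributions is polynomial only for a bounded number of components.

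\section{HUB MODELS WITH PERTURBED TIES}

\subsection{Generating Mechanism}

Fix any graph $\Gamma$ and numbers $\sigma\in(0,1]$, $\delta\in(0,1/2]$ and $\kappa\ge1$.
\begin{enumerate}
\item[(C1)] If $i\ne j$ are not adjacent, then $A_{ij}=0$. The strengths $A_{ij}=A_{ji}$ of the edges are independent. Each has a density that is supported on $[0,1-\delta]$ and bounded by $1/\sigma$.
\item[(C2)] The hub probabilities satisfy $1/(\kappa n)\le\rho_k\le\kappa/n$. They may depend on $A$.
\end{enumerate}
The strengths are drawn once, and all groups are then generated from the same $(A,\rho)$. The densities may differ from edge to edge. The estimator knows neither the graph, nor the densities, nor $\rho$.

\subsection{The Cost of Nearly Equal Ties}

We begin with an example showing that the sample size must depend on $\sigma$.

\begin{theorem}\label{T:lower}
There are absolute constants $c,m_0>0$ with the following property. Suppose that $m=\lfloor\min(n-2,1/\sigma)\rfloor\ge m_0$. There are two models satisfying (C1) and (C2) with $\delta=1/4$ and $\kappa=2$, with all nonzero ties at least $1/4$, whose graphs differ in exactly one edge. For every test between them based on $T\le c\,nm^2$ groups, the two error probabilities sum to at least $1/2$.
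\end{theorem}

\begin{proof}
Let $D=\{3,\dots,m+2\}$. Nodes outside $\{1,2\}\cup D$ are isolated and have hub probability $1/n$. Let the $\xi_{ij}$ be independent and uniform on $[0,1/m]$, so that their density is $m\le1/\sigma$. For $i\in\{1,2\}$ and distinct $k,k'\in D$, define the models as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|ccc|cc|}
\hline
 & $A_{12}$ & $A_{ik}$ & $A_{kk'}$ & $n\rho_i$ & $n\rho_k$\\
\hline
Model 0 & $0$ & $\frac12+\xi_{ik}$ & $\frac12+\xi_{kk'}$ & $1$ & $1$\\
Model 1 & $\frac14+\xi_{12}$ & $\frac12-\frac1{2m}+\xi_{ik}$ & $\frac12+\xi_{kk'}$ & $2$ & $1-\frac2m$\\
\hline
\end{tabular}
\end{center}
Fix the same $\xi$ in both models. The bounds below are uniform in $\xi$.

Put $z_v=2G_v-1$ for $v\le m+2$. In model $b$, a nonempty subset of $\{1,2\}\cup D$ has probability $f_b(z)/(n2^{m+2})$, where
\[
f_b(z)=\sum_{k\le m+2}n\rho_k\prod_{v\le m+2}\big(1+(2A_{kv}-1)z_v\big).
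\]
All other groups have equal probabilities in the two models. We measure errors in $L^2$ of the uniform distribution on $z$. If at most $m$ numbers $\theta_v$ are each $O(1/m)$, then
\begin{equation}\label{E:flat}
\Big\|\prod_v(1+\theta_vz_v)-1\Big\|_2^2=\prod_v(1+\theta_v^2)-1=O(1/m).
\end{equation}
Up to $O(m^{-1/2})$, hubs $1$ and $2$ therefore contribute $2-2z_1z_2$ to $f_0$ and $4+z_1+z_2-2z_1z_2$ to $f_1$. Their contribution to $f_1-f_0$ is $2+z_1+z_2+O(m^{-1/2})$.

A hub $k\in D$ contributes to $f_1-f_0$ the amount
\[
\Big(-\frac{2+z_1+z_2}{m}+O(m^{-2})\Big)\Pi_k,\qquad
\Pi_k=(1+z_k)\prod_{k'\in D\setminus\{k\}}(1+2\xi_{kk'}z_{k'}),
\]
where the $O(m^{-2})$ bound is pointwise. By \eqref{E:flat}, $\Pi_k=1+z_k+O(m^{-1/2})$ in $L^2$, and hence $m^{-1}\sum_k\Pi_k=1+O(m^{-1/2})$. The leading terms cancel, leaving $\|f_1-f_0\|_2=O(m^{-1/2})$.

Next, $f_0\ge(1-2/m)^{m+1}\sum_{k\in D}(1+z_k)$. This is at least $e^{-3}m/2$ outside a set of measure at most $e^{-m/8}$. Bound $(\sqrt{f_1}-\sqrt{f_0})^2$ by $|f_1-f_0|$ on that set and by $(f_1-f_0)^2/f_0$ elsewhere. With Cauchy--Schwarz on the first part, we obtain
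\[
\sum_g\Big(\sqrt{\PP_1(g)}-\sqrt{\PP_0(g)}\Big)^2=\frac1n\big\|\sqrt{f_1}-\sqrt{f_0}\big\|_2^2=O\Big(\frac1{nm^2}\Big).
\]
Squared Hellinger distance is subadditive over independent observations. The total variation distance between the two samples is thus $O(\sqrt{T/(nm^2)})$, which is at most $1/2$ for small $c$. Averaging over $\xi$ preserves this bound.
\end{proof}

Taking $m=n-2$ and $\xi=0$ in the proof gives two fixed networks that require order $n^3$ groups. With recorded hubs, $O(n\log n)$ groups would reveal every edge of either one.

\subsection{Ensuring Recovery}

Throughout the rest of the paper, $\ell=20\log(2nT)$.

\begin{theorem}\label{T:main}
There are an absolute constant $C$ and a randomized estimator with the following property. Let $\Gamma$ be any graph, assume (C1) and (C2), and let $R\ge1$ be an integer. Put
\[
W=n^{C/R}\,\delta^{-CR^{20}}\,(\kappa\ell/\sigma)^{C},
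\]
and suppose that $T\ge W^2n$. Given the groups and $\sigma,\delta,\kappa,R$, the estimator runs in time polynomial in $n$ and $T$. With probability at least $1-1/n$ over the strengths, the groups and its own randomness, it returns $\hat A_{ij}=0$ for all nonadjacent $i\neq j$, and
\[
\max_{i,j}|\hat A_{ij}-A_{ij}|\le W\sqrt{\frac nT},\qquad
\max_i\Big|\frac{\hat\rho_i}{\rho_i}-1\Big|\le W\sqrt{\frac nT}.
\]
\end{theorem}

The proof is given in Section \ref{S:alg}. Two choices of $R$ are of particular interest.

\begin{corollary}\label{C:linear}
Fix $\delta$, $\kappa$ and $a\in(0,1)$. On every graph, under (C1) and (C2), $n^{1+o(1)}\sigma^{-O(1)}$ groups suffice to estimate every tie to within $a$, in time polynomial in $n/\sigma$ and with probability at least $1-1/n$. If all nonzero ties exceed $a$, the graph is recovered exactly.
\end{corollary}

\begin{proof}
Take $R=\lceil(\log n)^{1/21}\rceil$, so that $W=\exp(O((\log n)^{20/21}))(\ell/\sigma)^C$. A sample size of the stated order then satisfies $T\ge W^2n/a^2$. The estimated graph is the set of nonzero off-diagonal entries of $\hat A$.
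\end{proof}

\begin{corollary}\label{C:poly}
On any graph, let the edge strengths be independent with densities on $[0,1]$ bounded by $1/\sigma$, and assume (C2). The graph can be recovered exactly, with probability at least $1-2/n$, using time and a number of groups polynomial in $n\kappa/\sigma$.
\end{corollary}

\begin{proof}
Put $\delta=\sigma/n^3$. With probability at least $1-1/n$, all edge strengths lie in $[\delta,1-\delta]$. Given this event, they are independent with densities at most $2/\sigma$. Apply Theorem \ref{T:main} with $R=1$ and $W\sqrt{n/T}<\delta$.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item Let $1/n\le\sigma\le1/m_0$, and consider the models with $\delta=1/4$, $\kappa=2$ and nonzero ties at least $1/4$. By Theorem \ref{T:lower} and Corollary \ref{C:linear}, the sample size needed to recover every graph lies between order $n\sigma^{-2}$ and $n^{1+o(1)}\sigma^{-O(1)}$. The exponent of $n$ is thus optimal. We do not determine the exponent of $\sigma$.
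\item Corollary \ref{C:poly} covers the Beta$(1,4)$ strengths used in the simulations of \cite{ZW}, on any graph.
\item The constants in our proof are very large. The estimator establishes what is possible in polynomial time and is not proposed as a practical replacement for EM.
\end{enumerate}

\subsection{Consequences of the Perturbation}

The randomness of the strengths enters through two lemmas. In both, $\gamma\in(0,1/16]$.

\begin{lemma}\label{L:spread}
Fix distinct nodes $k$ and $k'$.
\begin{enumerate}
\item[(a)] If $d_k\ge16\ell$, each of the inequalities
\[
\sum_{v}A_{kv}\ge\frac{\sigma d_k}{8},\qquad \|x_k-x_{k'}\|_2\ge\frac{\sigma\sqrt{d_k}}{16}
\]
fails with probability at most $e^{-\ell}$.
\item[(b)] If $d_k\ge4R$, then with probability at least $1-\gamma^R$, at least half of the edges at $k$ have strength at least $\sigma\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each strength is below $\sigma/4$ with probability at most $1/4$. By Hoeffding's inequality, at least half of those at $k$ are at least $\sigma/4$, except with probability $e^{-d_k/8}$.

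Now condition on all ties not incident to $k$. There are at least $d_k/2$ nodes $v\in N(k)\setminus\{k'\}$. The events $|A_{kv}-A_{k'v}|<\sigma/8$ are independent, and each has probability at most $1/4$. Except with probability $e^{-d_k/16}$, at least $d_k/4$ coordinates therefore differ by at least $\sigma/8$. This proves (a).

The failure probability in (b) is at most $2^{d_k}\gamma^{d_k/2}\le\gamma^{d_k/4}\le\gamma^R$.
\end{proof}

The next lemma finds a form that sees one hub and is blind to a given set of others. It adapts the leave-one-out argument of \cite{BCMV,Anari}.

\begin{lemma}\label{L:dual}
Let $k\in K\subseteq V$, $u\in\{3,4\}$ and $B\subseteq N(k)$ be chosen independently of the strengths. Suppose that $|B|\ge R\lceil u|K|^{1/u}\rceil$. With probability at least $1-\gamma^R$, there is a form $h$ of degree $u$ in $B$ such that
\[
\|h\|_1\le1,\qquad h(x_{k'})=0\quad(k'\in K\setminus\{k\}),\qquad h(x_k)\ge\frac{(\sigma\gamma/8)^4}{|K|}.
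\]
\end{lemma}

\begin{proof}
Condition on all ties not incident to $k$. Since $k\notin B$, this fixes the coordinates in $B$ of every row other than $x_k$. Choose $R$ disjoint blocks in $B$, each of size $b=\lceil u|K|^{1/u}\rceil$.

A block supports $\binom bu\ge(b/u)^u\ge|K|$ monomials of degree $u$. Take $|K|$ of them. Some nonzero combination $h$ vanishes at the other $|K|-1$ rows, and it can be chosen without looking at $x_k$. Scale $h$ so that its largest coefficient has absolute value one. Call the corresponding monomial $z_1\cdots z_u$.

Let $h_r=\partial_{r+1}\cdots\partial_uh$, so that $h_0=\pm1$ and $h_u=h$. The polynomial $h_r$ is affine in $z_r$ with slope $h_{r-1}$. Conditioning on the other coordinates of $x_k$ gives
\[
\PP\Big(|h_r(x_k)|<\frac{\sigma\gamma}{8}\,|h_{r-1}(x_k)|\Big)\le\frac\gamma4 .
\]
Hence $|h(x_k)|\ge(\sigma\gamma/8)^4$ with probability at least $1-\gamma$. The blocks give independent trials. For a successful block, use $\pm h/|K|$.
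\end{proof}

\subsection{Estimating Equations}

Fix $i\ne j$ and let $K=N[i]\cup N[j]$. Only hubs in $K$ can convene a group containing $i$ or $j$. Split $V\setminus\{i,j\}$ into sets $L$ and $Q$. Let $\psi$ be a form of degree four in $L$, and put $c_k=\rho_k\psi(x_k)$. For every triple $U\subseteq Q$, equation \eqref{E:mix} gives
\begin{align}
\E[\psi(G)G^U(1-G_i)G_j]&=\sum_{k\in K}c_k\,x_k^U\,(1-A_{ki})A_{kj},\label{E:m1}\\
\E[\psi(G)G^UG_i(G_j-\alpha)]&=\sum_{k\in K}c_k\,x_k^U\,A_{ki}(A_{kj}-\alpha),\label{E:m2}\\
\E[\psi(G)G^UG_i]&=\sum_{k\in K}c_k\,x_k^U\,A_{ki}.\label{E:m3}
\end{align}
If $\psi$ sees hub $i$ alone and $\alpha=A_{ij}$, the first two expressions vanish for all $U$. We will search for $(\psi,\alpha)$ with this property, while requiring \eqref{E:m3} to stay away from zero for some $U$.

False solutions could arise from cancellation between hubs. We prevent this by making $L$ a sparse random set. A hub of small degree then has too few neighbors in $L$ to be seen by any $\psi$. Every other hub has so many neighbors in $Q$ that Lemma \ref{L:dual} separates its term from the rest. The right density of $L$ depends on the unknown degrees, so the algorithm works from large degrees down to small ones.

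\section{ALGORITHM}\label{S:alg}

Let $C_0$ be a large absolute constant. Set $t_0=C_0R^{20}$ and $s=\lceil2^{42}\ell/\sigma^6\rceil$, and let $t_1$ be the least power of two that is at least $16s/\sigma$. Define
\begin{gather*}
\gamma=\frac{n^{-5/R}}{100\,\ell t_1},\qquad
\lambda=\frac{(\sigma\gamma/8)^4}{3t_1},\qquad
\tau=\frac{\lambda^2}{2\kappa n},\\
\zeta=4\sqrt{\frac{\kappa t_1\ell}{nT}},\qquad
\varepsilon=\frac{84\,t_1\zeta}{\delta\lambda\tau},\qquad
M=\frac{T}{4\kappa n}.
\end{gather*}
Each of $t_1$, $1/\gamma$ and $1/\lambda$ is at most $n^{O(1/R)}(\ell/\sigma)^{O(1)}$, and
\begin{equation}\label{E:eps}
\varepsilon=672\,(\kappa t_1)^{3/2}\ell^{1/2}\delta^{-1}\lambda^{-3}\sqrt{n/T}.
\end{equation}
For a sufficiently large $C$, the hypothesis $T\ge W^2n$ therefore gives
\begin{equation}\label{E:large}
M\ge\frac{2^{19}\ell}{\sigma^3\delta^2},\qquad \varepsilon<\frac{\sigma\gamma}{4},\qquad T\delta^{t_0}\ge8\kappa n\ell,\qquad t_1\le T.
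\end{equation}
We may assume that $T$ is even. Call an event \emph{rare} if its probability is at most $2e^{-\ell}$. We discard rare events and the failure events of Lemmas \ref{L:spread} and \ref{L:dual} as they arise, and count them at the end.

All nodes start \emph{active}. When a node is declared \emph{finished}, its estimated row is copied into those entries of its row and column of $\hat A$ that have not yet been set.

\subsection{Large Degrees}

Call the first half of the data the training groups and the second half the test groups. For a test group $G$, let $y(G)$ be its Euclidean projection onto the convex hull of the training groups. This is convex aggregation \cite{JN}, used here to estimate a row of $A$ from a single group.

\medskip\noindent\textbf{Step 1.} For each test group $G$ with $|G|>s$, form the cluster of all test groups $G'$ such that
\[
\|y(G')-y(G)\|_2\le \sigma\sqrt{|G|}/64.
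\]
Find the node that belongs to every group in the cluster. Declare it finished, with the cluster mean as its estimated row. Estimate its hub probability by the fraction of test groups in the cluster.

\begin{lemma}\label{L:step1}
Outside rare events, each cluster consists of exactly the test groups of one hub, and that hub is the only node common to them. Its estimated row is zero at non-neighbors and has entrywise error at most $\varepsilon$. Every node of degree greater than $t_1$ is finished in Step 1.
\end{lemma}

\begin{proof}
By the Chernoff and Hoeffding bounds, the following hold outside rare events.
\begin{itemize}
\item Each hub convenes at least $M$ groups in each half. The mean of these groups is within $\sqrt{\ell/M}$ of its row in every coordinate.
\item If a test group $G$ has hub $k$, then $|\langle G-x_k,g\rangle|\le\sqrt{d_k\ell}$ for every training group $g$.
\item If also $d_k\ge s$, then $|G|\ge\sigma d_k/16$. This uses Lemma \ref{L:spread}(a).
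\end{itemize}

Let the test group $G$ have hub $k$, and write $y=y(G)$. The mean $\bar x$ of the training groups of hub $k$ lies in the convex hull, so $\|G-y\|_2\le\|G-\bar x\|_2$. Expanding the squares gives
\[
\|y-x_k\|_2^2\le\|\bar x-x_k\|_2^2+2\langle G-x_k,y-\bar x\rangle\le \frac{d_k\ell}{M}+4\sqrt{d_k\ell}.
\]
By \eqref{E:large} and the choice of $s$,
\begin{equation}\label{E:denoise}
\|y(G)-x_k\|_2\le\sigma^{3/2}\sqrt d/512\qquad\text{for every } d\ge\max(d_k,s).
\end{equation}

Suppose that $|G|>s$. Since $|G|\le d_k+1$, we have $d_k\ge s$, and the radius of the cluster lies between $\sigma^{3/2}\sqrt{d_k}/256$ and $\sigma\sqrt{d_k}/32$. By \eqref{E:denoise}, the cluster contains every test group of hub $k$. If $G'$ has hub $k'\ne k$, put $d=\max(d_k,d_{k'})$. Lemma \ref{L:spread}(a) and \eqref{E:denoise} give
\[
\|y(G')-y(G)\|_2\ge\frac{\sigma\sqrt d}{16}-\frac{\sigma\sqrt d}{256}>\frac{\sigma\sqrt d}{32},
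\]
so $G'$ is excluded.

Every coordinate of the cluster mean other than $k$ is at most $1-\delta+\sqrt{\ell/M}<1$. This identifies $k$. Non-neighbors of $k$ never appear in the cluster, and $\sqrt{\ell/M}\le\varepsilon$. Finally, if $d_k>t_1$, all test groups of hub $k$ have size at least $\sigma d_k/16>s$.
\end{proof}

The remaining steps use all $T$ groups. If $d_i,d_j\le t_1$, an event that forces $i$ or $j$ to be present has probability at most $q=3t_1\kappa/n$. By Bernstein's inequality, outside a rare event its frequency differs from its probability by at most
\begin{equation}\label{E:freq}
\sqrt{2q\ell/T}+2\ell/(3T)\le\zeta.
\end{equation}
We impose \eqref{E:freq} on the events used below for all such $i$ and $j$ at once. It is then harmless that the set of active nodes depends on the data.

\subsection{Intermediate Degrees}

A \emph{level} is a power of two $t$ with $t_0\le t\le t_1$. For a level $t$ and an ordered pair $(i,j)$, draw a split by placing each node of $V\setminus\{i,j\}$ in $L$ independently with probability $t^{-0.7}$, and otherwise in $Q$.

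Let $\alpha\in[\varepsilon,1]$ be a multiple of $\zeta$. Call $\alpha$ \emph{feasible} if some form $\psi$ of degree four in $L$, with $\|\psi\|_1\le1$, satisfies
\begin{align}
\big|\hat\E[\psi(G)G^U(1-G_i)G_j]\big|&\le\zeta&&\text{for every triple }U\subseteq Q,\label{E:f1}\\
\big|\hat\E[\psi(G)G^UG_i(G_j-\alpha)]\big|&\le3\zeta&&\text{for every triple }U\subseteq Q,\label{E:f2}\\
\hat\E[\psi(G)G^UG_i]&\ge\tau&&\text{for some triple }U\subseteq Q.\label{E:f3}
\end{align}
Once $\alpha$ and the triple in \eqref{E:f3} are fixed, this is a linear program. The \emph{pair estimate} is the least feasible $\alpha$, or zero if there is none.

Let $J$ be an odd integer between $8\ell$ and $8\ell+2$. Define $b^{(t)}_{ij}$ as the median of the pair estimates from $J$ independent splits. All splits are drawn in advance, independently of the strengths and the data.

\begin{lemma}\label{L:pair}
Outside the discarded events, the following hold for every level $t$ and every pair with $d_i,d_j\le t$.
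\begin{enumerate}
\item[(a)] If $A_{ij}=0$, then $b^{(t)}_{ij}=0$.
\item[(b)] If $d_i\ge t/8$, then $|b^{(t)}_{ij}-A_{ij}|\le2\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $K=N[i]\cup N[j]$ has at most $3t$ members. Call $k\in K$ \emph{thin} if $d_k\le t^{0.4}$, and \emph{thick} otherwise. Call a split \emph{good} if
\begin{enumerate}
\item[(i)] $|N[k]\cap L|\le3$ for every thin $k$;
\item[(ii)] $|N(k)\cap Q|\ge t^{0.4}/4$ for every thick $k$;
\item[(iii)] $|N(i)\cap L|\ge t^{0.3}/32$, in the case $d_i\ge t/8$.
\end{enumerate}
Condition (i) fails with probability at most $3t(2t^{0.4}t^{-0.7})^4=48t^{-0.2}$. By the Chernoff bound, (ii) and (iii) fail with probabilities at most $3t\exp(-t^{0.4}/16)$ and $\exp(-t^{0.3}/128)$. For large $C_0$, a split is thus good with probability at least $3/4$. More than half of the $J$ splits are good, except with probability $e^{-J/8}\le e^{-\ell}$. It suffices to prove (a) and (b) for the pair estimate from a good split.

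Since $t\ge C_0R^{20}$, for large $C_0$ we have
\[
t^{0.4}/4\ge R\lceil3(3t)^{1/3}\rceil,\qquad t^{0.3}/32\ge R\lceil4(3t)^{1/4}\rceil .
\]
Goodness depends only on the split and on $\Gamma$, so Lemma \ref{L:dual} applies. For every thick $k$ it gives a form $\chi_k$ of degree three in $Q$. This form has $\|\chi_k\|_1\le1$ and $\chi_k(x_k)\ge\lambda$, and it vanishes at the other rows indexed by $K$. If $d_i\ge t/8$, the lemma also gives a form $\psi_i$ of degree four in $L$ with the same properties for $k=i$.

By \eqref{E:freq}, the averages in \eqref{E:f1}--\eqref{E:f3} differ from \eqref{E:m1}--\eqref{E:m3} by at most $\zeta$, $2\zeta$ and $\zeta$, respectively. These bounds are uniform over $\|\psi\|_1\le1$ and $\alpha\in[0,1]$. Also $\zeta\le\tau/4$, because $\varepsilon<1$.

\emph{Every feasible value is accurate.} Let $\psi$ witness the feasibility of $\alpha$, and put $c_k=\rho_k\psi(x_k)$. By (i), $c_k=0$ for thin $k$. For thick $k$, sum \eqref{E:m1} and \eqref{E:m2} over $U$ against the coefficients of $\chi_k$. Only the term of hub $k$ remains, so
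\begin{equation}\label{E:isolate}
|c_k|(1-A_{ki})A_{kj}\le\frac{2\zeta}{\lambda},\qquad
|c_k|A_{ki}|A_{kj}-\alpha|\le\frac{5\zeta}{\lambda}.
\end{equation}
These inequalities hold trivially for thin $k$. For $k\ne i$ we have $1-A_{ki}\ge\delta$, and therefore
\[
\alpha|c_k|A_{ki}\le|c_k|A_{ki}|A_{kj}-\alpha|+|c_k|A_{kj}\le\frac{7\zeta}{\delta\lambda}.
\]
Since $\alpha\ge\varepsilon$, the hubs other than $i$ contribute at most $21t_1\zeta/(\delta\lambda\varepsilon)=\tau/4$ in absolute value to \eqref{E:m3}. Condition \eqref{E:f3} now forces $|c_i|\ge\tau/2$. Taking $k=i$ in \eqref{E:isolate} gives
\[
|A_{ij}-\alpha|\le\frac{10\zeta}{\lambda\tau}<\varepsilon .
\]
In particular, nothing is feasible when $A_{ij}=0$, which proves (a). Part (b) follows when $A_{ij}<2\varepsilon$, since the output zero is then accurate as well.

\emph{A feasible value exists in the remaining case.} Suppose that $d_i\ge t/8$ and $A_{ij}\ge2\varepsilon$. Take $\psi=\psi_i$, and round $A_{ij}$ down to a multiple $\alpha$ of $\zeta$. Then $\alpha\ge\varepsilon$. Only $c_i$ is nonzero, and $\lambda/(\kappa n)\le c_i\le1$. Thus \eqref{E:m1} vanishes and \eqref{E:m2} has absolute value at most $\zeta$, which gives \eqref{E:f1} and \eqref{E:f2}. Node $i$ is thick, and $\chi_i(x_i)\ge\lambda$ implies that $x_i^U\ge\lambda$ for some triple $U\subseteq Q$. For that triple, \eqref{E:m3} is at least $\lambda^2/(\kappa n)=2\tau$. This gives \eqref{E:f3}.
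\end{proof}

\noindent\textbf{Step 2.} Visit the levels in decreasing order. At level $t$, give each active node $i$ a provisional row. Its entry $j\ne i$ is $\hat A_{ij}$ if $j$ is finished and $b^{(t)}_{ij}$ otherwise. Declare $i$ finished, with this row, if at least $t/8$ of these entries are nonzero.

\begin{lemma}\label{L:peel}
Outside the discarded events, every entry set in Steps 1 and 2 is zero for an absent tie and has error at most $2\varepsilon$. Every node still active has degree less than $t_0$.
\end{lemma}

\begin{proof}
We show by induction that, when level $t$ begins, the entries already set have the stated properties and all active nodes have degree at most $t$. Lemma \ref{L:step1} starts the induction. It also proves the lemma if there are no levels.

By Lemma \ref{L:pair}(a), every nonzero provisional entry belongs to an edge. A node that finishes at level $t$ therefore has degree at least $t/8$. By Lemma \ref{L:pair}(b), its whole row has error at most $2\varepsilon$.

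Now let $i$ be active with $d_i>t/2$. Its provisional row also has error at most $2\varepsilon$. By Lemma \ref{L:spread}(b), more than $t/4$ of its ties have strength at least $\sigma\gamma>2\varepsilon$. Their provisional entries are nonzero, so $i$ finishes. The nodes that remain active have degree at most $t/2$, which at the last level is less than $t_0$.
\end{proof}

The linear programs never use earlier estimates, so errors do not accumulate across levels.

\subsection{Small Degrees}

\noindent\textbf{Step 3.} For each pair of nodes that are both still active, estimate $A_{ij}$ by \eqref{E:ratio}, with frequencies in place of probabilities.

\medskip
If $d_i<t_0$, the denominator of \eqref{E:ratio} is at least $\delta^{t_0}/(\kappa n)$. By \eqref{E:large}, outside a rare event at least $T\delta^{t_0}/(2\kappa n)$ groups equal $\{i\}$, $\{j\}$ or $\{i,j\}$. Given their number, the count of $\{i,j\}$ is binomial with success probability $A_{ij}$. It is zero if $A_{ij}=0$. Hoeffding's inequality and Lemma \ref{L:peel} now show that the completed matrix is zero at every absent tie and satisfies
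\begin{equation}\label{E:final}
\max_{i,j}|\hat A_{ij}-A_{ij}|\le\varepsilon':=\max\Big\{2\varepsilon,\ \sqrt{2\kappa\ell\,\delta^{-t_0}n/T}\Big\}.
\end{equation}

\subsection{Hub Probabilities}

Let $H$ be the set of nodes finished in Step 1. For $i\in H$, Lemma \ref{L:step1} and Bernstein's inequality give $|\hat\rho_i-\rho_i|\le\zeta$ outside a rare event.

For each $i\notin H$, consider the event $G=\{i\}$ and the events $G\supseteq S\cup\{i\}$ with $|S|=4$ and $i\notin S$. For such an event $F$, let $\PP_{A,r}(F)$ be the sum over $k$ of $r_k$ times the probability of $F$ under $A$ given hub $k$. This is linear in $r$.

\medskip\noindent\textbf{Step 4.} Choose $r\in[0,\kappa/n]^n$ to minimize the largest value of $|\PP_{\hat A,r}(F)-\hat\PP(F)|$ over these events. Set $\hat\rho_i=r_i$ for $i\notin H$.

\medskip
Under both $A$ and $\hat A$, only the at most $2t_1$ hubs in $N[i]$ contribute to an event associated with $i$. Each conditional probability is a product of at most $t_1$ nontrivial factors. Replacing $\hat A$ by $A$ therefore changes $\PP_{\hat A,r}(F)$ by at most $\eta=2t_1^2\kappa\varepsilon'/n$, for every admissible $r$. Comparing the minimizer with the admissible choice $\rho$ and using \eqref{E:freq}, we get
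\[
|\PP_{A,r}(F)-\PP_{A,\rho}(F)|\le2(\zeta+\eta).
\]
If $d_i<t_0$, the event $G=\{i\}$ gives $\delta^{t_0}|r_i-\rho_i|\le2(\zeta+\eta)$. If $t_0\le d_i\le t_1$, apply Lemma \ref{L:dual} with $k=i$, $K=N[i]$, $B=N(i)$ and $u=4$. Summing over $S$ against the coefficients of the resulting form gives $\lambda|r_i-\rho_i|\le2(\zeta+\eta)$. In all cases,
\begin{equation}\label{E:rho}
\Big|\frac{\hat\rho_i}{\rho_i}-1\Big|\le\frac{2\kappa n(\zeta+\eta)}{\min(\lambda,\delta^{t_0})}.
\end{equation}

\subsection{Proof of Theorem \ref{T:main}}

Run Steps 1--4, returning an arbitrary answer if a step is undefined. Outside the discarded events, $\hat A$ has no false edge. By \eqref{E:eps}, the right sides of \eqref{E:final} and \eqref{E:rho} are at most $W\sqrt{n/T}$ for a sufficiently large absolute constant $C$.

It remains to count the discarded events. Equation \eqref{E:freq} was applied to at most $4n^9$ events, each involving at most nine specified nodes or a singleton group. The other rare events are indexed by at most two nodes together with a level or a half of the data, or by at most two groups. There are fewer than $(2nT)^{10}$ rare events in all, so their total probability is at most $2(2nT)^{-10}$.

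Lemma \ref{L:dual} was used at most $n+1$ times for each level, ordered pair and split, and at most $n$ times for Step 4. Lemma \ref{L:spread}(b) was used at most $n$ times. This makes at most $20\ell t_1n^3$ applications. Each fails with probability at most $\gamma^R\le n^{-5}/(100\ell t_1)$. The total failure probability is therefore at most
\[
2(2nT)^{-10}+\frac1{5n^2}\le\frac1n .
\]

Step 1 solves $T/2$ convex quadratic programs, which takes polynomial time \cite{KTK}. Steps 2 and 4 solve linear programs of size polynomial in $n$, with thresholds rounded to rationals. Their number is polynomial in $n$ and $T$, since there are at most $1/\zeta\le\sqrt{nT}$ values of $\alpha$. \hfill$\square$

\section{DISCUSSION}

\subsection{Self-sparsity}

Zhao and Weko observed that their EM estimates are sparse without any penalty. Theorem \ref{T:main} shows that, under (C1) and (C2), exact zeros at all absent ties are compatible with nearly the known-hub rate, whatever the degrees. The reason is visible in \eqref{E:m1}. A common neighbor that brings $i$ and $j$ together must sometimes bring $j$ without $i$, whereas hub $i$ never does. Our result concerns a different estimator and does not establish sparsity of the maximum likelihood estimator.

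\subsection{The Worst Case}

In the example of Theorem \ref{T:lower}, the dependence between nodes $1$ and $2$ reveals, to leading order, only the product $(\rho_1+\rho_2)(A_{12}-\frac12)$. Their attendance rates would normally separate the two factors. A change of order $1/m$ in their other ties conceals the change in attendance, so a strong tie is confounded with the hub probabilities.

We do not know whether polynomially many groups suffice for every fixed network with ties bounded away from one and balanced hub probabilities. Any such polynomial must have degree at least three. It also remains open whether the factor $n^{o(1)}$ in Corollary \ref{C:linear} can be replaced by a power of $\log n$.

\section{CONCLUSION}

Symmetry makes the Hub Model identifiable, and independent variation in the tie strengths makes it efficiently estimable. With balanced hub probabilities, ties bounded away from one and a fixed amount of variation, the network on any graph can be estimated in polynomial time from $n^{1+o(1)}$ groups. This is nearly the number needed when the hubs are recorded. Without such variation, order $n^3$ groups can be required to detect one edge.

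\begin{thebibliography}{99}

\bibitem{AHJK} Anandkumar, A., Hsu, D., Janzamin, M., and Kakade, S. \emph{When are overcomplete topic models identifiable? Uniqueness of tensor Tucker decompositions with structured sparsity}, Journal of Machine Learning Research, 16:2643--2694 (2015).

\bibitem{Anari} Anari, N., Daskalakis, C., Maass, W., Papadimitriou, C.~H., Saberi, A., and Vempala, S. \emph{Smoothed analysis of discrete tensor decomposition and assemblies of neurons}, NeurIPS (2018). arXiv:1810.11896.

\bibitem{BV} Beier, R. and V\"ocking, B. \emph{Random knapsack in expected polynomial time}, Journal of Computer and System Sciences, 69:306--329 (2004).

\bibitem{BCMV} Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. \emph{Smoothed analysis of tensor decompositions}, STOC (2014). arXiv:1311.3651.

\bibitem{CS} Cairns, S.~J. and Schwager, S.~J. \emph{A comparison of association indices}, Animal Behaviour, 35:1454--1469 (1987).

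\bibitem{FOS} Feldman, J., O'Donnell, R., and Servedio, R.~A. \emph{Learning mixtures of product distributions over discrete domains}, SIAM Journal on Computing, 37:1536--1564 (2008).

\bibitem{JN} Juditsky, A. and Nemirovski, A. \emph{Functional aggregation for nonparametric regression}, Annals of Statistics, 28:681--712 (2000).

\bibitem{KTK} Kozlov, M.~K., Tarasov, S.~P., and Khachiyan, L.~G. \emph{The polynomial solvability of convex quadratic programming}, USSR Computational Mathematics and Mathematical Physics, 20(5):223--228 (1980).

\bibitem{ST} Spielman, D.~A. and Teng, S.-H. \emph{Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time}, Journal of the ACM, 51:385--463 (2004).

\bibitem{WZ} Weko, C. and Zhao, Y. \emph{Penalized component hub models}, Social Networks, 49:27--36 (2017). arXiv:1808.10563.

\bibitem{ZBW} Zhao, Y., Bickel, P., and Weko, C. \emph{Identifiability and consistency of network inference using the hub model and variants}, arXiv:2004.09709 (2020).

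\bibitem{ZW} Zhao, Y. and Weko, C. \emph{Network inference from grouped data}, arXiv:1609.03211 (2016).

\end{thebibliography}
\end{document}
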